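\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\it Step #1.} }

\begin{document}

\title{Weak adverse selection and the cost of risk aversion\\ in a Markov renewal model with heavy-tailed durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
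\maketitle

\begin{abstract}
In the market making model of Fodra and Pham, small market orders favour one side of the book for as long as the price stays constant. We ask what this weak adverse selection costs an agent who starts flat and pays a quadratic penalty on her terminal inventory, when the durations between price changes have a regularly varying tail of index $\gamma\in(0,2)$. We assume that the price move ending a long spell is asymptotically unbiased, that the trade intensity tends from above to a positive limit, and that the fee is less than the half spread. We obtain the leading term of the loss for a large horizon $T$, with its constant. It does not depend on the size of the penalty. For $\gamma<1$ the agent loses a fixed fraction of her gain. This fraction is given by Lamperti's law when the relative imbalance of the fills is at most $1/3$, and by an explicit deformation of that law beyond. For a tail equivalent to a multiple of $1/s$, the loss is of order $T\log\log T/\log T$. For $1<\gamma<2$, up to slowly varying factors, it is of order $T^{1/\gamma}$ if quoting is always strictly profitable, and $T^{2-\gamma}$ otherwise.
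\end{abstract}

\noindent{\bf Keywords:} Market making, Markov renewal process, weak adverse selection, heavy tails, generalized arcsine law, generalized Abel equation.

\section{Introduction}

Two lines of research meet in this paper. (i) {\it Market making with inventory risk}: since \cite{AS}, optimal quotes have mostly been computed for order flows with a short memory, see e.g.\ \cite{GLF}, and \cite{ACFVZ} for the role of an end-of-day inventory cost. Imbalanced flows are considered in \cite{Cot}, in a steady state, and in \cite{ML}, by deep learning under regime switching. (ii) {\it Durations between price changes}: queueing models of the order book produce durations with power tails. The tail index is $1$ in the balanced Markovian model of \cite{CL1}, and moves to either side of $1$ when the bid and ask queues are correlated \cite{CL2}.

The model of Fodra and Pham \cite{FP,FP2}, generalized in \cite{AG}, contains both a market maker and a general law of durations. In \cite{FP} the problem is solved for a risk neutral agent, and the effect of a terminal penalty $\eta Y_T^2$ on the inventory is expanded to first order in $\eta$, for a fixed horizon $T$. Two empirical findings of that paper are our starting point. First, about three small trades out of four arrive on the side opposite to the last price move. The authors call this effect \emph{weak adverse selection}. Second, the trade intensity decays to a positive floor when the price stays constant.

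Together, these facts imply that an agent who quotes both sides accumulates inventory at a constant speed during a quiet spell. She has no market orders, so while the spell lasts she can unwind no faster than the less active side is filled. Quiet spells are thus the best periods for a risk neutral agent, and dangerous ones for an agent who wants to end flat. The goal of this paper is to find out how weak the weak adverse selection really is when such spells can be long.

We measure the effect by the difference $\zeta^{(\eta)}(T)$ between the risk neutral value and the penalized value. Our assumptions, stated in Section \ref{sec:model}, are that both price jump intensities behave like $\gamma/(2s)$ at a large age $s$, that the trade intensity tends to its floor from above, and that fills at large ages are profitable and imbalanced. When the tail of the durations is equivalent to a multiple of $s^{-\gamma}$, the orders of magnitude are as follows.
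\begin{center}
\begin{tabular}{lll}
\hline
Regime & Order of $\zeta^{(\eta)}(T)$ & Constant\\
\hline
$0<\gamma<1$ & $T$ & Theorem \ref{thm:small}\\
$\gamma=1$ & $T\log\log T/\log T$ & Theorem \ref{thm:one}\\
$1<\gamma<2$, quoting always strictly profitable & $T^{1/\gamma}$ & Theorem \ref{thm:gap}\\
$1<\gamma<2$, otherwise & $T^{2-\gamma}$ & Theorem \ref{thm:zero}\\
\hline
\end{tabular}
\end{center}
In each case the constant is explicit, is the same for all $\eta>0$, and is approached by explicit strategies. In the first regime the answer changes form when the more active side receives twice the volume of the other. In the last one, the loss comes from a single spell of length comparable to $T$, although the probability of seeing such a spell tends to zero.

The closest results that we know concern revenue management with independent arrivals. There the gap between the optimal value and its fluid bound is logarithmic in regular cases \cite{Jas,WW}, and power laws for the regret arise from gaps in the distribution of rewards \cite{BKK}. Here the power laws come from the clock. We are not aware of earlier asymptotics for a market making problem with durations of infinite variance. Several of our tools are classical: the limit theorems for occupation times \cite{Lam,BPY,FKY} and for on/off sources \cite{TWS}, the principle of a single big jump \cite{FKZ1}, the minimal variation of reflected paths (see e.g.\ \cite{LM}), periodic re-solving \cite{Jas}, and Carleman's method for generalized Abel equations \cite{Gak}. The idea that heavy-tailed durations make an order flow persistent appears, with a different mechanism, in \cite{LMF}.

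Section \ref{sec:model} recalls the market model. Section \ref{sec:problem} formulates the control problem and introduces the cone rule, on which all our strategies are built. Sections \ref{sec:infinite} and \ref{sec:finite} treat durations with infinite and finite mean. Section \ref{sec:conclusion} concludes, and three technical results are proved in the Appendix.

\subsubsection*{Notation}

We write $\|z\|_t$ for the total variation of a path $z$ on $[0,t]$. Limits are taken as $T\to\infty$ unless stated otherwise. The letter $C$ denotes constants that do not depend on $T$, and $\kappa$ denotes a small parameter. A dependence of $C$ on $\kappa$ is shown by a subscript. We use Karamata's theorems and Potter's bounds \cite{BGT} freely.

\section{Stock price and market order flow}\label{sec:model}

\subsection{Markov renewal model}

Let $P_t$ be the mid-price, $2\delta$ the tick and the spread, $I_t\in\{-1,+1\}$ the direction of the last price jump, and $S_t$ the time elapsed since that jump, which we call the \emph{age}. For $\nu\in\{+,-\}$, a jump of type $\nu$ occurs at rate $h_\nu(S_{t-})\ge0$ and sends $(p,i,s)$ to $(p+2\delta\nu i,\nu i,0)$. We start from $I_0=1$, $S_0=0$, and assume:
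\begin{itemize}
\item[\bf(H1)] The functions $h_\pm$ are bounded and locally Lipschitz on $\R_+$, and $s\,h_\pm(s)\to\gamma/2$ as $s\to\infty$, for some $\gamma\in(0,2)$.
\end{itemize}
The equality of the two limits agrees with the observation in \cite{FP} that mean reversion fades when the price is stable. The power tail is suggested by the queueing models above. It is not taken from the estimates of \cite{FP2}, where Gamma laws are fitted.

Let $T_0=0<T_1<\cdots$ be the jump times. The intervals $[T_n,T_{n+1})$ are called \emph{spells}. Their lengths $\Delta_n$ are i.i.d., with tail
\[
\bar F(s)=\exp\Big(-\int_0^s(h_++h_-)\Big),
\]
which is regularly varying with index $-\gamma$. We set
\[
m=\int_0^\infty\bar F\in(0,\infty],\qquad \psi(T)=T^2\bar F(T),\qquad \alpha=\int_0^\infty(h_+-h_-)\bar F\in(-1,1).
\]
Then $\E[I_{T_{n+1}}\mid\Fc_{T_n}]=\alpha I_{T_n}$, where $(\Fc_t)$ is the filtration of the market. The renewal measure $U=\sum_{n\ge0}\P(T_n\in\cdot)$ consists of a unit mass at $0$ and a bounded density. We write $U(T)=U([0,T])$.

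The infinite horizon trend indicator of \cite{FP} is
\[
\theta(s)=\frac{2\delta}{(1-\alpha)\bar F(s)}\int_s^\infty(h_+-h_-)\bar F .
\]
It satisfies $\theta'=(h_++h_-)\theta-(h_+-h_-)(2\delta+\theta(0))$, so that $\Pi_t=P_t+I_t\theta(S_t)$ is a martingale. By (H1), $\theta(s)\to0$ as $s\to\infty$.

A \emph{sojourn} is a maximal interval on which $I$ is constant. The lengths $\xi_j$ of the sojourns are i.i.d. A sojourn consists of a geometric number, with mean $(1+\alpha)/(1-\alpha)$, of spells ending with a jump of type $+$, followed by one spell ending with a jump of type $-$. The tails of these two kinds of spells are equivalent to $\bar F/(1\pm\alpha)$. The tail of a geometric sum of regularly varying terms is equivalent to the expected sum of their tails \cite[Chapter 3]{FKZ2}. Together with Wald's identity, this gives
\begin{equation}\label{sojourn}
\P(\xi_1>x)\sim\frac{2}{1-\alpha}\bar F(x)\quad(x\to\infty),\qquad \E\xi_1=\frac{2m}{1-\alpha}.
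\end{equation}

\subsection{Market orders and weak adverse selection}

Side $\nu$ of the book is the ask if $\nu I_{t-}=1$, and the bid otherwise. Small market orders reach it at rate $\lambda_\nu(S_{t-})$, where $\lambda_\nu=\frac{1+\nu\rho}2\lambda$ and $\rho\in(-1,1)$. Each carries an independent mark in $\{0,\dots,L\}$, with law $\vartheta_\nu$ and mean $\vartheta^1_\nu$. The mark is the quantity that the order would take from a limit order of size $L$. A price jump of type $\nu$ fills such a limit order completely.

Let $K^\nu_t$ be the total volume that a permanently renewed order on side $\nu$ would receive up to time $t$. Its compensator is $\int_0^\cdot B_\nu(S_t)dt$, where $B_\nu=\lambda_\nu\vartheta_\nu^1+Lh_\nu$. Let $\varepsilon\ge0$ be the fee per lot. We assume:
\begin{itemize}
\item[\bf(H2)] The function $\lambda$ is bounded and locally Lipschitz, and $\lambda(s)\ge\lambda_0:=\lambda(\infty)>0$ for all $s$.
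\item[\bf(H3)] With $a_\nu=\frac{1+\nu\rho}2\lambda_0\vartheta^1_\nu$, the following three numbers are positive:
\[
g=\delta-\varepsilon,\qquad a=\min(a_+,a_-),\qquad b=|a_+-a_-|.
\]
\end{itemize}
The intensity fitted in \cite{FP}, a constant plus a decaying exponential, satisfies (H2). Notice that $B_\nu\ge a$ at all ages, and that $B_\nu(s)\to a_\nu$. The process
\[
D_t=I_t\sgn(a_--a_+)
\]
is the direction in which the flow pushes the inventory. At a large age with $D_t=1$, the agent can buy at rate $a+b$ but can sell only at rate $a$.

We call \emph{fill martingale} any process $M=\sum_\nu\int\phi^\nu_t(dK_t^\nu-B_\nu(S_t)dt)$ with predictable $|\phi^\nu|\le1$. By the inequalities of Doob and Bernstein, $M^*=\sup_{t\le T}|M_t|$ satisfies
\begin{equation}\label{mart}
\E[(M^*)^2]\le CT,\qquad \P(M^*>x)\le2\exp\Big(-\frac{x^2}{C(T+x)}\Big).
\end{equation}

\section{The market making problem}\label{sec:problem}

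\subsubsection*{The agent strategy and the value function}

A strategy is a pair $\ell=(\ell^+,\ell^-)$ of predictable processes with values in $\{0,1\}$, where $\ell^\nu_t=1$ means that side $\nu$ is quoted. Cash and inventory start from $X_0=Y_0=0$ and follow
\[
dX_t=\sum_\nu\ell^\nu_t(\nu I_{t-}P_{t-}+\delta-\varepsilon)\,dK^\nu_t,\qquad dY_t=-\sum_\nu\ell^\nu_t\,\nu I_{t-}\,dK^\nu_t .
\]
The value function and the \emph{cost of risk aversion} are
\[
v^{(\eta)}(T)=\sup_\ell\E\big[X_T+Y_TP_T-\eta Y_T^2\big],\qquad \zeta^{(\eta)}(T)=v^{(0)}(T)-v^{(\eta)}(T).
\]
Far from the horizon, the gain rate of a quote on side $\nu$ is
\[
G_\nu(s)=\lambda_\nu(s)\vartheta^1_\nu\big(\delta-\varepsilon-\nu\theta(s)\big)-Lh_\nu(s)\big(\delta+\varepsilon+\theta(0)\big).
\]
This function is bounded and locally Lipschitz, and tends to $ga_\nu>0$. The gain forgone by a strategy, which we call its \emph{cost}, is the nondecreasing process
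\[
\Cc_t=\int_0^t\sum_\nu\big[G_\nu(S_{t'})^+-\ell^\nu_{t'}G_\nu(S_{t'})\big]dt' .
\]
The next result is a time-homogeneous version of a representation given in \cite{FP}.

\begin{Proposition}\label{prop:red}
Let $\bar\zeta^{(\eta)}(T)=\inf_\ell\E[\Cc_T+\eta Y_T^2]$. Then $|\zeta^{(\eta)}(T)-\bar\zeta^{(\eta)}(T)|\le2R(T)$ for all $\eta\ge0$, where
\[
R(T)=\begin{cases}o(T)&\text{if }\gamma<1,\\ O(T/\log T)&\text{if $s\bar F(s)$ has a positive finite limit},\\ o(\psi(T))&\text{if }\gamma>1.\end{cases}
\]
\end{Proposition}

\begin{proof}
We have $d(X+Y\Pi)=Y_-d\Pi+dX+\Pi\,dY$, and the first term is a martingale. The other two contribute $\delta-\varepsilon-\nu\theta(S_t)$ per lot at a small trade on side $\nu$, and $-(\delta+\varepsilon+\theta(0))$ per lot at a price jump. Hence
\begin{equation}\label{identity}
\E[X_T+Y_TP_T]=\E\int_0^T\sum_\nu G_\nu(S_t)^+dt-\E\Cc_T-\E[Y_TI_T\theta(S_T)].
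\end{equation}
Since $\bar\zeta^{(0)}=0$, the inequality holds with $R(T)=\sup_\ell|\E[Y_TI_T\theta(S_T)]|$. This quantity is estimated in Appendix \ref{app:theta}.
\end{proof}

In each theorem below $R(T)$ is negligible, so the proofs deal with $\bar\zeta^{(\eta)}$.

\subsubsection*{The cone rule}

Let $\bar Y$ be the inventory of the agent who always quotes both sides. For any strategy we set $Z=\bar Y-Y$. Then $\|Z\|_T=\sum_\nu\int_0^T(1-\ell^\nu_t)dK^\nu_t$ is the volume that the strategy refuses.

Let $0<c<a$. A strategy is \emph{guarded at slope $c$} if, whenever $|Y_{t-}|>c(T-t)$, it quotes the side that reduces $|Y|$ and does not quote the other. The \emph{cone rule} of slope $c$ is the guarded strategy that quotes both sides at all other times.

\begin{Lemma}\label{lem:cone}
(i) For every strategy guarded at slope $c$, $\E Y_T^2$ is bounded by a constant depending only on $c$ and on the market.

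(ii) The following holds pathwise for the cone rule. If $T'\le T$, $z_0=0$ and $|\bar Y_t-z_t|\le c(T-t)$ on $[0,T']$, then $\|Z\|_{T'}\le\|z\|_{T'}$.
\end{Lemma}

\begin{proof}
(i) Let $H_t=Y_t-c(T-t)$. When $H_{t-}>0$, the inventory only jumps downwards, by at most $L$ and at a mean rate at least $a$. The drift of $e^{\kappa H}$ is then at most $(\kappa(c-a)+C\kappa^2)e^{\kappa H}$. When $H_{t-}\le0$, it is at most $C$. For a small $\kappa$, the function $f(t)=\E e^{\kappa H_t}$ therefore satisfies $f'\le C-\frac12\kappa(a-c)f$, with $f(0)\le1$. This bounds $\E e^{\kappa Y_T}$, and the same argument applies to $-Y$.

(ii) Group the jumps of $Z$ in $[0,T']$ into maximal runs of constant sign. Let $t_j$ be the last time of the $j$-th run, $e_j=\pm1$ its sign, and $t_0=0$. At time $t_j$ a fill is refused, so $e_jY_{t_j}\ge c(T-t_j)\ge e_j(\bar Y_{t_j}-z_{t_j})$. In other words $e_jZ_{t_j}\le e_jz_{t_j}$. As the signs alternate,
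\[
\|Z\|_{T'}=\sum_je_j(Z_{t_j}-Z_{t_{j-1}})\le\sum_je_j(z_{t_j}-z_{t_{j-1}})\le\|z\|_{T'}.\qedhere
\]
\end{proof}

\section{The cost of risk aversion: durations with infinite mean}\label{sec:infinite}

The expected time spent at ages below $s_0$, up to time $T$, is at most $s_0U(T)$. Since $G_\nu/B_\nu\to g$, we get for every $\kappa>0$, uniformly over strategies,
\begin{equation}\label{volume}
\big|\E\Cc_T-g\,\E\|Z\|_T\big|\le\kappa\,\E\|Z\|_T+C_\kappa U(T).
\end{equation}
When $m=\infty$ we have $U(T)=o(T)$, and the problem becomes that of refusing as little volume as possible.

\subsection{The case $\gamma<1$}

For $|x|<1$, let
\[
\Xi(x)=(1-x)^\gamma+e^{\mathrm i\pi\gamma}(1+x)^\gamma,\qquad p_\gamma(x)=\frac{2\sin\pi\gamma}{\pi}\,\frac{(1-x^2)^{\gamma-1}}{|\Xi(x)|^2}.
\]
The function $p_\gamma$ is the density of Lamperti's generalized arcsine law on $(-1,1)$. For $0<k<1$, let $\mu_k$ be the symmetric probability law on $(-k,k)$ with density proportional to
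\begin{equation}\label{qk}
q_k(x)=\frac{(k^2-x^2)^{\gamma_k-1}}{|\Xi(x)|}\exp\Big(-\gamma\int_{-k}^k\log|x-t|\,p_\gamma(t)dt\Big),\qquad\gamma_k=\gamma\int_{-1}^kp_\gamma .
\end{equation}
The following kernel will also appear for $\gamma>1$:
\begin{equation}\label{kernel}
\Kc_\gamma(x)=\big|1+x-x^{1-\gamma}(1+x)^\gamma\big|,\qquad x>0.
\end{equation}

\begin{Theorem}\label{thm:small}
Assume (H1)--(H3) with $0<\gamma<1$. For every $\eta>0$,
\[
\lim_{T\to\infty}\frac{\zeta^{(\eta)}(T)}T=
\begin{cases}
\displaystyle gb\int_{-1}^1|x|\,p_\gamma(x)dx&\text{if }b\le a,\\[3mm]
\displaystyle gb\int\Kc_\gamma(|x|)\,\mu_{a/b}(dx)&\text{if }b>a.
\end{cases}
\]
In the second case the limit lies strictly between $gb\int|x|p_\gamma(x)dx$ and $gb$. In both cases, for $a/2<c<a$, the cone rule of slope $c$ is optimal up to $C(a-c)T+o(T)$, with $C$ independent of $c$.
\end{Theorem}

\begin{proof}
\step1 {\it The limit of the order flow.} Let $\Sigma^\pm$ be independent driftless subordinators with L\'evy measure $\gamma s^{-\gamma-1}ds$. The jumps of $\Sigma^++\Sigma^-$ cover almost all of $\R_+$ by intervals, which we call \emph{pieces}. Let $A$ be the Lipschitz path with $A_0=0$ and slope $\pm1$ on the pieces coming from $\Sigma^\pm$. The variable $A_1$ has density $p_\gamma$ \cite{Lam,BPY}.

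The processes $A^T_t=T^{-1}\int_0^{Tt}D$ converge in law to $A$, locally uniformly, for either value of $D_0$. This is classical (compare \cite{FKY}), and we recall the argument. Let $T\Sigma_x^{T,\pm}$ be the total length of the first $\lfloor x/\P(\xi_1>T)\rfloor$ sojourns with $D=\pm1$. By \eqref{sojourn}, $(\Sigma^{T,+},\Sigma^{T,-})$ converges in law to $(\Sigma^+,\Sigma^-)$, and we may assume that the convergence is almost sure at rational $x$. At time $\Sigma^{T,+}_x+\Sigma^{T,-}_x$, the $1$-Lipschitz path $A^T$ equals $\Sigma^{T,+}_x-\Sigma^{T,-}_x$. Hence every limit point of $A^T$ agrees with $A$ on the closed range of $\Sigma^++\Sigma^-$. It then agrees with $A$ on each piece, because the slope of $A$ is extremal there.

Let $\mathcal E_T=\int_0^T\sum_\nu|B_\nu(S_t)-a_\nu|dt$. Since $U(T)=o(T)$, we have $\E\mathcal E_T=o(T)$. By \eqref{mart},
\begin{equation}\label{fluid}
\sup_{t\le1}\big|\bar Y_{Tt}/T-bA^T_t\big|\to0\quad\text{in probability}.
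\end{equation}
For a $1$-Lipschitz path $x$ with $x_0=0$, define
\[
\Vc(x)=\inf\big\{\|z\|_1:\ z_0=0,\ |bx_t-z_t|\le a(1-t)\text{ for all }t\in[0,1]\big\}.
\]
Clearly $b|x_1|\le\Vc(x)\le b$. Moreover, for $\kappa\in(0,1)$,
\begin{equation}\label{robust}
z_0=0\ \text{ and }\ |bx_t-z_t|\le a(1-t)+a\kappa^2\text{ on }[0,1]\quad\Longrightarrow\quad\Vc(x)\le\|z\|_1+(a+2b)\kappa .
\end{equation}
Indeed, the path equal to $(1-\kappa)z+\kappa bx$ up to time $1-\kappa$, and to $bx$ afterwards, satisfies the constraint. In particular $\Vc$ is continuous for the uniform norm, and $\E\Vc(A^T)\to\E\Vc(A)$.

\step2 {\it Upper bound.} Use the cone rule with $c=(1-\kappa)a$, $\kappa<1/2$. Let $z$ be admissible in the definition of $\Vc(A^T)$, and let $z'=(1-2\kappa)z+2\kappa bA^T$. If the supremum in \eqref{fluid} is at most $a\kappa^2$, then $|\bar Y_{Tt}/T-z'_t|\le c(1-t)$ for $t\le1-\kappa$. On this event Lemma \ref{lem:cone}(ii) gives
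\[
\|Z\|_{(1-\kappa)T}\le T\big(\Vc(A^T)+2\kappa b\big).
\]
The volume refused later has mean at most $C\kappa T$, and $\|Z\|_T/T$ is bounded in $L^2$. With \eqref{volume} and Lemma \ref{lem:cone}(i), we obtain
\[
\limsup T^{-1}\E[\Cc_T+\eta Y_T^2]\le g\,\E\Vc(A)+C\kappa .
\]

\step3 {\it Lower bound.} It is enough to consider strategies with $\eta\E Y_T^2\le CT$, for which $Y_T/T\to0$ in probability. We show that they essentially stay in the cone of slope $a$. Fix $\kappa>0$ and let $\varrho$ be the first time at which $Y_t\ge a(T-t)+\kappa T$. On $\{\varrho\le T\}$, the selling capacity gives
\begin{equation}\label{capacity}
Y_T\ge\kappa T-b\int_\varrho^T\one_{D_t=-1}dt-\mathcal E_T-2M^*,
\end{equation}
where $M$ is the fill martingale of $Y$. Put $\kappa'=\kappa/(4b)$. By (H1), $\int_s^{s+\kappa'T}(h_++h_-)$ is bounded away from zero, uniformly in $s\le T$ and large $T$. So, given $\Fc_\varrho$, the current spell ends within a time $\kappa'T$ with probability bounded below. The market then restarts. By Step 1, the probability that $D$ spends less than $\kappa'T$ at $-1$ during the next $T$ units of time tends to $\P(A_1>1-2\kappa')>0$. Hence there is $p_0>0$ such that, for large $T$,
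\[
p_0\,\P(\varrho\le T)\le\P\big(Y_T+\mathcal E_T+2M^*\ge\kappa T/2\big),
\]
by \eqref{capacity}. The right side tends to zero. The same holds for $-Y$, and $\kappa$ is arbitrary.

In view of \eqref{fluid}, for every $\kappa$ the path $z_t=Z_{Tt}/T$ satisfies the hypothesis of \eqref{robust} with $x=A^T$, with probability tending to one. Thus $\liminf\E\|Z\|_T/T\ge\E\Vc(A)$. With \eqref{volume} and Step 2, this proves that $\bar\zeta^{(\eta)}(T)/T\to g\,\E\Vc(A)$, as well as the statement on the cone rule.

\step4 {\it The threshold $b=a$.} If $b\le a$, the path equal to $bx_1$ for all $t>0$ is admissible, because $|x_t-x_1|\le1-t$. So $\Vc(A)=b|A_1|$, which gives the first formula.

If $b>a$, consider $x_t=\min(t,1-t)$. An admissible $z$ has $z_{1/2}\ge(b-a)/2$ and $z_1=0$, so $\Vc(x)\ge b-a>0=b|x_1|$. This path is in the support of the law of $A$ on $[0,1]$. Indeed, with positive probability the first two pieces longer than $\kappa$ have slopes $+1,-1$ and lengths in $(\frac12,\frac12+\kappa)$ and $(1,\infty)$, while the shorter pieces preceding them have total length below $\kappa$. By continuity of $\Vc$, we get $\E\Vc(A)>b\,\E|A_1|$.

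\step5 {\it Computation for $b>a$.} By scaling, take $b=1$ and $a=k<1$. Lemma \ref{lem:abel} states that
\begin{equation}\label{w}
w:=1-\int|x-y|^{1-\gamma}\big(1+x\sgn(x-y)\big)^\gamma\mu_k(dx)
\end{equation}
does not depend on $y\in[-k,k]$. For a remaining time $\tau\ge0$ and an inventory $y\in\R$, set
\[
\Phi(\tau,y)=w\tau+\int|y-\tau x|\,\mu_k(dx).
\]
This function is Lipschitz, and equals $w\tau+|y|$ when $|y|\ge k\tau$. We claim that, for $|y|\le k\tau$,
\begin{equation}\label{harmonic}
\sum_\pm\int_0^\infty\big[\Phi(\tau-s\wedge\tau,\,y\pm s\wedge\tau)-\Phi(\tau,y)\big]\gamma s^{-\gamma-1}ds=0 .
\end{equation}
By homogeneity we may take $\tau=1$. After an integration by parts, the left side becomes $\sum_\pm\int_0^1s^{-\gamma}\frac d{ds}\Phi(1-s,y\pm s)\,ds$. The term $w\tau$ contributes $-2w/(1-\gamma)$. Now fix $x>y$. The function $|y-x-s(1-x)|$ has slope $1-x$. The function $|y-x+s(1+x)|$ has slope $-(1+x)$ before $s=(x-y)/(1+x)<1$, and slope $1+x$ afterwards. Together they contribute
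\[
\frac2{1-\gamma}\big[1-(x-y)^{1-\gamma}(1+x)^\gamma\big].
\]
The case $x<y$ is symmetric. Integrating against $\mu_k$ and using \eqref{w} gives \eqref{harmonic}.

Let $A^{[\kappa]}$ be obtained by concatenating only the pieces of $A$ longer than $\kappa$. As $\kappa\to0$, it converges almost surely to $A$, uniformly on $[0,1]$. Its pieces are i.i.d., with fair signs and with lengths of density $\gamma\kappa^\gamma s^{-\gamma-1}$ on $(\kappa,\infty)$. We reflect this path in the cone. Starting from $y_0=0$, on a piece of slope $+1$ beginning at $t'$ we put $y_t=\min\{y_{t'}+t-t',\,k(1-t)\}$, and symmetrically on a piece of slope $-1$. The path $z=A^{[\kappa]}-y$ increases only when $y$ is on the upper boundary, and decreases only when it is on the lower one. The argument of Lemma \ref{lem:cone}(ii) shows that $\|z\|_1=\Vc(A^{[\kappa]})$.

Since $\Phi$ has slope $\pm1$ in $y$ outside the cone, the increment of $\|z\|_t+\Phi(1-t,y_t)$ over a piece of length $s$ is exactly the bracket in \eqref{harmonic}. By \eqref{harmonic} and the Lipschitz property, its conditional mean is $O(\kappa^\gamma\int_0^\kappa s^{-\gamma}ds)=O(\kappa)$. A piece is longer than $1$ with probability $\kappa^\gamma$, so the expected number of pieces used is at most $\kappa^{-\gamma}$. As $\Phi(0,0)=0$, we find $\E\Vc(A^{[\kappa]})=\Phi(1,0)+O(\kappa^{1-\gamma})$. Letting $\kappa\to0$, and using \eqref{w} at $y=0$,
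\[
\E\Vc(A)=w+\int|x|\,\mu_k(dx)=\int\Kc_\gamma(|x|)\,\mu_k(dx).
\]
Finally $\Kc_\gamma(x)<1$ for $x>0$, which gives the strict upper bound.
\end{proof}

\subsubsection*{Financial interpretation}

By \eqref{identity}, $v^{(0)}(T)\sim g(a_++a_-)T$. Let $r=b/(a_++a_-)$ be the relative imbalance, which equals $|\rho|$ when $\vartheta_+^1=\vartheta_-^1$. The condition $b\le a$ reads $r\le1/3$.
\begin{enumerate}
\item For $r\le1/3$, the agent gives up the fraction $r\int|x|p_\gamma(x)dx$ of her gain, which is $2r/\pi$ when $\gamma=1/2$. To first order she refuses only the final excess $|\bar Y_T|$, as if she could cancel fills after the fact.
\item For $r>1/3$, a reversal of the flow moves the inventory faster than the cone closes. She must then refuse fills that she will later regret, and the fraction lost is strictly larger than $r\int|x|p_\gamma(x)dx$. With equal mean fills, the estimate $\rho\approx-1/2$ of \cite{FP} lies in this range.
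\end{enumerate}

\subsection{The critical case}

The next theorem covers the tail of the balanced order book of \cite{CL1}.

\begin{Theorem}\label{thm:one}
Assume (H1)--(H3) with $\gamma=1$, and that $s\bar F(s)$ has a positive finite limit. For every $\eta>0$,
\[
\zeta^{(\eta)}(T)\sim gb\,\frac{T\log\log T}{\log T},
\]
and every cone rule attains this equivalent.
\end{Theorem}

\begin{proof}
Let $c_0=\lim s\bar F(s)$ and $\Lambda=T/\log T$. By Karamata's Tauberian theorem, $U(T)\sim\Lambda/c_0$. Consider the part of the drift of $\bar Y$ that is due to large ages,
\[
z_t=\int_0^tI_{t'}(B_--B_+)(S_{t'})\one_{S_{t'}>\Lambda}\,dt'.
\]
We have
\[
\E\|z\|_T\sim b\int_\Lambda^T\bar F(s)U(T-s)ds\sim b\Lambda\log\log T .
\]
For the last equivalence, bound $U(T-s)$ above by $U(T)$, and below by $U((1-\kappa)T)\one_{s\le\kappa T}$. By Lemma \ref{lem:fluct}(i) and \eqref{mart}, the variable $N=\sup_{t\le T}|\bar Y_t-z_t|$ satisfies $\E N\le C\Lambda$.

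For the cone rule, apply Lemma \ref{lem:cone}(ii) with $T'=(T-N/c)^+$. The total volume after $T'$ is at most $CN+2M^*$ for a fill martingale $M$. Hence $\E\|Z\|_T\le\E\|z\|_T+C\Lambda$. The upper bound follows from \eqref{volume} and Lemma \ref{lem:cone}(i).

For any strategy, $\|Z\|_T\ge|z_T|-N-|Y_T|$ and $g|Y_T|\le\eta Y_T^2+g^2/(4\eta)$. By \eqref{volume}, it remains to prove that $\E|z_T|\ge\E\|z\|_T-C\Lambda$. For large $T$, the path $z$ is monotone on each spell. Its increments $x_n$ over the spells, stopped at $T$, satisfy $|x_n|\le C(\Delta_n-\Lambda)^+$ and
\[
\|z\|_T-|z_T|\le2\sum_{n<n'}\min(|x_n|,|x_{n'}|).
\]
By the renewal property, the expected number of pairs of spells begun before $T$ and both longer than $s$ is at most $(U(T)\bar F(s))^2$. The right side therefore has mean at most $CU(T)^2\int_\Lambda^\infty\bar F^2\le C\Lambda$.
\end{proof}

\section{The cost of risk aversion: durations with finite mean}\label{sec:finite}

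We now take $1<\gamma<2$. The pair $(I,S)$ has a stationary law, under which $I$ is a fair sign and $S$ is independent of $I$, with density $\bar F/m$. For large $T$, define $\beta(T)$ by $T\bar F(\beta(T))=m$. This function is regularly varying with index $1/\gamma$, so both $\sqrt T$ and $\psi(T)$ are $o(\beta(T))$.

Small ages now occupy a positive fraction of the time, and the agent can use them to steer her inventory. Call $g_\nu(s)=|G_\nu(s)|/B_\nu(s)$ the \emph{margin} of $(\nu,s)$, and set
\[
\varpi(\{\nu\}\times ds)=\frac{B_\nu(s)\bar F(s)}{2m}ds,\qquad W(p)=\varpi\{(\nu,s):g_\nu(s)\le p\}.
\]
The measure $\varpi$ has no atom, and its mass is at least $a$. Order the points $(\nu,s)$ by increasing margin, breaking ties by age. For $0\le u\le a$, let $\Rc_u$ be the set of points whose predecessors have mass less than $u$. Then $\varpi(\Rc_u)=u$.

For $|u|\le a$, the \emph{steering rule} $\ell[u]$ is the following function of $(i,s)$. If $(\nu,s)\in\Rc_{|u|}$, it quotes side $\nu$ if and only if $\nu iu>0$. Otherwise it quotes side $\nu$ if and only if $G_\nu(s)>0$. On $\Rc_{|u|}$, this rule departs from the risk neutral choice for exactly one value of $i$. Under the stationary law, its mean inventory drift is therefore $-u$, and its mean cost rate is
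\begin{equation}\label{L}
\Lc(u)=\int_{\Rc_{|u|}}g_\nu(s)\,d\varpi=\int_0^\infty(|u|-W(p))^+dp .
\end{equation}
Thus $W(p)$ is the unwinding speed available at a cost of at most $p$ per lot.

There are two cases, according to whether or not $G_+$ or $G_-$ vanishes at some age. Both occur. For example, if $h_\pm(s)=\gamma/(2+2s)$ and $\lambda$ is constant, there is no such break-even age exactly when $2ga>\gamma L(\delta+\varepsilon)$.

\subsection{The case without a break-even age}

\begin{Theorem}\label{thm:gap}
Assume (H1)--(H3) with $1<\gamma<2$, and that $G_+$ and $G_-$ have no zero on $\R_+$. Then $g_*=\inf_{\nu,s}g_\nu(s)$ is positive and, for every $\eta>0$,
\[
\zeta^{(\eta)}(T)\sim g_*\,b\,c_\gamma\,\beta(T),\qquad c_\gamma=\frac2\pi\,\Gamma\Big(1-\frac1\gamma\Big)\Big[\Gamma(1-\gamma)\cos\frac{\pi\gamma}2\Big]^{1/\gamma}.
\]
\end{Theorem}

\begin{proof}
The functions $G_\nu/B_\nu$ are continuous, have no zero and tend to $g$. So they are positive, and $g_*>0$.

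\step1 {\it The uncontrolled inventory.} The drift of $\bar Y$ is $bD_t+I_t\phi(S_t)$, where $\phi(s)\to0$. Split $\phi$ at a large fixed age, and apply Lemma \ref{lem:fluct}(i) below this age and Lemma \ref{lem:fluct}(iii) above it. This gives $\E|\bar Y_T-b\int_0^TD|=o(\beta(T))$.

Up to a sign and a tight remainder, $\int_0^TD$ is the sum of the symmetric i.i.d.\ variables $\xi_{2j-1}-\xi_{2j}$ over the pairs of sojourns completed by time $T$. Their number is equivalent to $T/(2\E\xi_1)$, and by \eqref{sojourn},
\[
\frac T{2\E\xi_1}\,\P\big(|\xi_1-\xi_2|>x\beta(T)\big)\to x^{-\gamma}.
\]
By the stable functional limit theorem, $\beta(T)^{-1}\int_0^TD$ converges to the symmetric law with characteristic function $\exp(-|t|^\gamma\Gamma(1-\gamma)\cos\frac{\pi\gamma}2)$. The first absolute moment of this law is $c_\gamma$ \cite[Section 1.2]{ST}. Lemma \ref{lem:fluct}(iii) provides uniform integrability, so $\E|\bar Y_T|\sim bc_\gamma\beta(T)$.

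\step2 {\it Lower bound.} For any strategy, $\E\Cc_T\ge g_*\E\|Z\|_T\ge g_*\E|\bar Y_T|-g_*\E|Y_T|$. Hence $\bar\zeta^{(\eta)}(T)\ge g_*\E|\bar Y_T|-g_*^2/(4\eta)$.

\step3 {\it Upper bound.} Fix $\kappa\in(0,1)$, and let $t_0=(1-\kappa)T$ and $\bar u=\min(W(g_*+\kappa),a/4)>0$. The event $\Omega_0=\{\sup_{t\le t_0}|\bar Y_t|\le\bar u\kappa T\}$ has probability tending to one. Consider the strategy that quotes both sides until $t_0$ and then uses $\ell[u]$, with $u=\one_{\Omega_0}\bar Y_{t_0}/(\kappa T)$. Let $\tilde Y$ be its inventory, and
\[
N=\sup_{t_0\le t\le T}|\tilde Y_t-\tilde Y_{t_0}+u(t-t_0)|.
\]
By Lemma \ref{lem:fluct}(iii), $\E N\le C\beta(\kappa T)$. Outside $\Omega_0$ nothing is refused. On $\Omega_0$ the refused fills all have the same sign and a margin at most $g_*+\kappa$, and their volume is $|\bar Y_T-\tilde Y_T|\le|\bar Y_T|+N$. The expected cost is thus at most $(g_*+\kappa)(\E|\bar Y_T|+\E N)$.

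Now guard this strategy at slope $a/2$. This adds at most $C(T-\varrho)$ to the cost, where $\varrho\le T$ is the first time at which $|\tilde Y_t|\ge a(T-t)/2$. On $\Omega_0$ we have $\varrho>t_0$ and $|\tilde Y_\varrho|\le\bar u(T-\varrho)+N$, so $T-\varrho\le4N/a$. Outside $\Omega_0$ we have $T-\varrho\le2\sup_{t\le T}|\bar Y_t|/a$, which contributes $o(\beta(T))$ by uniform integrability. By Lemma \ref{lem:cone}(i),
\[
\limsup\bar\zeta^{(\eta)}(T)/\beta(T)\le(g_*+\kappa)bc_\gamma+C\kappa^{1/\gamma},
\]
and we let $\kappa\to0$.
\end{proof}

\subsection{The case with a break-even age}

This is the situation of the numerical example in \cite{FP}, where the risk neutral agent withdraws her quotes over a range of ages. Slow steering is now almost free, and the typical fluctuations no longer determine the loss.

\begin{Theorem}\label{thm:zero}
Assume (H1)--(H3) with $1<\gamma<2$, and that $G_+$ or $G_-$ has a zero on $\R_+$. For every $\eta>0$,
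\[
\zeta^{(\eta)}(T)\sim\frac{b\,T^2\bar F(T)}{m(\gamma-1)(2-\gamma)}\int_0^g\Kc_\gamma\Big(\frac{\min(a,W(p))}b\Big)dp ,
\]
with $\Kc_\gamma$ given by \eqref{kernel}. The integral is positive and finite.
\end{Theorem}

\begin{proof}
Since $G_\nu$ is Lipschitz near its zero and $B_\nu\ge a$, we have $W(p)\ge p/C$ on $[0,g]$. As $\Kc_\gamma(x)\sim x^{1-\gamma}$ at $0$, the integral is finite. By \eqref{L}, we also have $\Lc(u)\le Cu^2$ for $|u|\le W(g)$.

\step1 {\it The first long spell.} Fix $\kappa\in(0,1)$. Let $[\sigma_0,\sigma_1)$ be the first spell longer than $\kappa T$, and let $\sigma=\sigma_0+\kappa T$ be the stopping time at which it is recognized. Set
\[
\Q=\P(\cdot\mid\sigma\le T),\qquad\tau=1-\frac{\sigma_0}T,\qquad x=\frac{\sigma_1-\sigma_0}T,\qquad y_0=\frac{D_\sigma Y_{\sigma_0}}T,\qquad y_1=\frac{D_\sigma Y_{\sigma_1\wedge T}}T .
\]
For a right-continuous adapted process $\phi$, the renewal property gives
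\begin{equation}\label{palm}
\E[\phi_{\sigma_0};\sigma\le T]=\bar F(\kappa T)\,\E\sum_{n:\ T_n\le(1-\kappa)T,\ T_n<\sigma}\phi_{T_n}.
\end{equation}
In particular $\P(\sigma\le T)\le U(T)\bar F(\kappa T)\to0$. The number of spells begun before $T$ is $O(T)$ in $L^2$. So if $\sup_{t\le T}|\phi_t|$ is bounded in $L^4$, dropping the condition $T_n<\sigma$ changes the last expectation by $o(T)$. The elementary renewal theorem then shows that
\[
\P(\sigma\le T)\sim(1-\kappa)\kappa^{-\gamma}\,T\bar F(T)/m,
\]
and that under $\Q$ the law of $\tau$ tends to the uniform law on $[\kappa,1]$. Under $\Q$, the length $x$ is independent of $(\tau,y_0)$, and its limit law has density $\gamma\kappa^\gamma x^{-\gamma-1}$ on $(\kappa,\infty)$.

For $0<c\le a$, define the continuous function
\[
j_c(\tau,x,y)=\int_0^g\Big(y+b(x\wedge\tau)-\big(c\wedge W(p)\big)(\tau-x)^+\Big)^+dp .
\]
From the above,
\begin{equation}\label{J}
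\frac{T\,\P(\sigma\le T)}{\psi(T)}\,\E_\Q\,j_c(\tau,x,0)\to\mathcal J_c(\kappa):=\frac1m\int_\kappa^1\!\!\int_\kappa^\infty j_c(\tau,x,0)\,\gamma x^{-\gamma-1}dx\,d\tau .
\end{equation}
Fix $p$ and write $V=c\wedge W(p)$. As a function of $x$, the integrand in $j_c(\tau,x,0)$ vanishes up to $\tau V/(b+V)$, then has slope $b+V$ up to $\tau$, and is constant afterwards. Its integral against $\gamma x^{-\gamma-1}dx$ on $\R_+$ is
\[
(b+V)\int_{\tau V/(b+V)}^\tau x^{-\gamma}dx=\frac{b\,\tau^{1-\gamma}}{\gamma-1}\,\Kc_\gamma(V/b).
\]
The theorem therefore asserts that $\bar\zeta^{(\eta)}(T)/\psi(T)\to\mathcal J_a(0+)$.

In Steps 3 and 4, error terms are understood in $\Q$-probability, and we use three facts.
\begin{itemize}
\item Since $\P(\sigma\le T)$ decays only polynomially, \eqref{mart} shows that fill martingales are $o(T)$ under $\Q$, and that $y_0$ is bounded in $L^2(\Q)$.
\item In time integrals over $[\sigma_0,\sigma_1\wedge T]$, replacing $B_\nu$ and $G_\nu$ by $a_\nu$ and $ga_\nu$ makes a deterministic error $o(T)$.
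\item The market restarts at $\sigma_1$, and $\{\sigma\le T\}\in\Fc_{\sigma_1}$. By Lemma \ref{lem:fluct}(iii), in time integrals after $\sigma_1$ a bounded function of $(I,S)$ may be replaced by its stationary mean, with error $o(T)$.
\end{itemize}

\step2 {\it A strategy, and its cost before the long spell.} Fix $0<c<\min(a,W(g))$, and let $\bar u=\min(c,W(g/2))$. Since the margins tend to $g$, there is an age $s_1$ such that $\Rc_{\bar u}$ contains only ages below $s_1$, and $G_\pm>0$ beyond $s_1$.

Let $t_j=(1-2^{-j})T$ and $l_j=t_{j+1}-t_j$. We define an auxiliary strategy, with inventory $\tilde Y$. On each block $(t_j,t_{j+1}]$ with $l_j\ge1$ it uses $\ell[u_j]$, where $u_j$ is the projection of $\tilde Y_{t_j}/l_j$ on $[-\bar u,\bar u]$. In the remaining time, which is less than $2$, it uses $\ell[0]$. Up to time $\sigma_1$, our strategy copies these quotes, except that it is guarded at slope $c$.

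Let $N_j$ be the supremum of $|\tilde Y_t-\tilde Y_{t_j}+u_j(t-t_j)|$ over $t_j\le t\le t_{j+1}\wedge\sigma$. We set $N_j=0$ if $\sigma<t_j$, and $N_{-1}=0$. For large $T$,
\begin{equation}\label{Nj}
\E N_j^2\le C\,l_j\,\psi(l_j\wedge\kappa T).
\end{equation}
If $l_j\ge\kappa T$, this is Lemma \ref{lem:fluct}(ii) with $\Lambda=\kappa T$, because the age stays below $\kappa T$ before $\sigma$. Otherwise it is Lemma \ref{lem:fluct}(iii).

Call block $j$ \emph{good} if $N_j\le\bar ul_j/4$. Suppose that $t_j\le\sigma$ and that all earlier blocks are good. By induction, $|\tilde Y_{t_j}|\le N_{j-1}\le\bar ul_j/2$, so that $u_j=\tilde Y_{t_j}/l_j$. If block $j$ is also good, then on this block and up to $\sigma$,
\begin{equation}\label{inside}
|\tilde Y_t|\le N_{j-1}+N_j<cl_j\le c(T-t).
\end{equation}
Hence the guard does not act until $\sigma$ or the first bad block.

Under $\ell[u_j]$, any one spell costs at most $2m\Lc(u_j)/\bar F(s_1)\le Cu_j^2$. Given $\Fc_{t_j}$, the expected number of spells meeting block $j$ is at most $Cl_j$. So a block preceded by good blocks has conditional expected cost at most $CN_{j-1}^2/l_j$ under the auxiliary strategy. If $j$ is the first bad block, the whole remaining cost is at most $Cl_j\le CN_j^2/l_j$. Summing \eqref{Nj},
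\begin{equation}\label{before}
\E\Cc_{\sigma\wedge T}\le C+C\sum_j\psi(l_j\wedge\kappa T),\qquad\text{so}\qquad\limsup\frac{\E\Cc_{\sigma\wedge T}}{\psi(T)}\le C\kappa^{2-\gamma}\Big(1+\log\frac1\kappa\Big).
\end{equation}

For each fixed $n$, \eqref{Nj} and \eqref{inside} show that $\sup_{t\le t_n\wedge\sigma}|Y_t|/T\to0$ in $\P$-probability. After $t_n$ the inventory moves by at most $C2^{-n}T+2M^*$. So $\sup_{t\le\sigma\wedge T}|Y_t|/T\to0$ in $\P$-probability. By \eqref{palm} with $\phi_t=\min(1,|Y_t|/T)$, it follows that $y_0\to0$ in $\Q$-probability.

\step3 {\it Its cost from the long spell on.} During the long spell, beyond age $s_1$, our strategy is the cone rule. Up to negligible errors, the drift of $D_\sigma Y$ is then $b$ inside the cone, $-a$ above it, and $a+b$ below it. Let
\[
Y^*_t=\min\{b(t-\sigma_0),\,c(T-t)\}.
\]
The drift of $D_\sigma Y-Y^*$ is nonpositive when this difference is positive, and nonnegative when it is negative. Considering its last change of sign, we get on $[\sigma_0,\sigma_1\wedge T]$
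\[
|D_\sigma Y_t-Y^*_t|\le|Y_{\sigma_0}|+L+2M^*+o(T)=o(T).
\]
In particular $D_\sigma Y$ spends a time $o(T)$ below the cone. So the refused fills have the same sign, up to a volume $o(T)$, and the spell costs $g\big(bT(x\wedge\tau)-Y^*_{\sigma_1\wedge T}\big)+o(T)$.

If $\sigma_1<T$, we continue with $\ell[u]$, where $u=D_\sigma Y^*_{\sigma_1}/(T-\sigma_1)\in[-c,c]$, and we guard it at a slope $c'\in(c,a)$. Without the guard, the inventory would be $u(T-t)+o(T)$, uniformly in $t$. So the guard can act only during a final period of length $o(T)$, and this phase costs $(T-\sigma_1)\Lc(u)+o(T)$. Since $|u|\le W(g)$, the integral in \eqref{L} may be restricted to $[0,g]$. Adding the two costs,
\[
(\Cc_T-\Cc_{\sigma_0})/T=j_c(\tau,x,0)+o(1).
\]
Both sides are bounded, so we may take expectations under $\Q$. The whole strategy is guarded at slope $c'$, so $\E Y_T^2$ is bounded. Combining \eqref{J} and \eqref{before}, and letting $\kappa\to0$, we obtain $\limsup\bar\zeta^{(\eta)}(T)/\psi(T)\le\mathcal J_c(0+)$. As $c\uparrow\min(a,W(g))$, this bound tends to $\mathcal J_a(0+)$ by dominated convergence.

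\step4 {\it A lower bound given the long spell.} Consider now any strategies with $\E[\Cc_T+\eta Y_T^2]\le C\psi(T)$. Then $\E_\Q Y_T^2=O(T/\eta)$, so $Y_T=o(T)$ under $\Q$. We establish three inequalities.

First, comparing $Y$ with $\bar Y$ during the spell,
\begin{equation}\label{l1}
(\Cc_{\sigma_1\wedge T}-\Cc_{\sigma_0})/T\ge g\,|y_0+b(x\wedge\tau)-y_1|-o(1).
\end{equation}

Second,
\begin{equation}\label{l2}
y_1\le a(\tau-x)^++o(1).
\end{equation}
To see this, fix $\kappa'>0$ and let $\varrho$ be the first time $t\ge\sigma$ at which $D_\sigma Y_t\ge a(T-t)+\kappa'T$. Suppose that $\varrho<\sigma_1$ and $\varrho\le T$. Given $\Fc_\varrho$, the spell lasts beyond $T$ with probability at least $\bar F(T)/\bar F(\kappa T)$, which tends to $\kappa^\gamma$. In that case the agent can unwind only at rate $a$, so $D_\sigma Y_T\ge\kappa'T-o(T)$. Since $Y_T=o(T)$, we get $\Q(\varrho<\sigma_1,\,\varrho\le T)\to0$. The jump of $Y$ at $\sigma_1$ is at most $L$, and \eqref{l2} follows.

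Third, fix $p'\ge0$. For any quotes, the cost rate plus $p'$ times the drift of $D_\sigma Y$ is at least
\[
-\sum_\nu\big[(G_\nu+p'D_\sigma I\nu B_\nu)^+-G_\nu^+\big].
\]
The average of the bracket over $I=\pm1$ is $\frac12(p'B_\nu-|G_\nu|)^+$. The stationary mean of the sum is therefore $\int(p'-g_\nu(s))^+d\varpi=\int_0^{p'}W$. Integrating after $\sigma_1$,
\begin{equation}\label{l3}
(\Cc_T-\Cc_{\sigma_1\wedge T})/T\ge p'y_1-(\tau-x)^+\int_0^{p'}W-o(1).
\end{equation}

Let $p\in[0,g]$, and let $p'$ be the minimum of $p$ and $\inf\{p'':W(p'')\ge a\}$. Then $\int_0^{p'}W+a(p-p')=\int_0^p(a\wedge W)$. We use $g|z|\ge pz$ in \eqref{l1}, add \eqref{l3}, and bound $(p-p')y_1$ by \eqref{l2}. This yields
\[
\Cc_T/T\ge\int_0^p\Big(y_0+b(x\wedge\tau)-\big(a\wedge W(p'')\big)(\tau-x)^+\Big)dp''-o(1).
\]
The integral is Lipschitz in $p$, with a tight constant, so we may maximize over $p$ by using finite grids. Since its integrand is nonincreasing, we obtain
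\begin{equation}\label{l4}
\Cc_T/T\ge j_a(\tau,x,y_0)-o(1).
\end{equation}

\step5 {\it Taking a position in advance does not help.} Let $\chi$ be a Lipschitz function on $\R_+$ vanishing beyond $1-\kappa$, and let $w_n=\chi(T_n/T)Y_{T_n}/T$. Then $w_0=0$. Moreover $\E\sum_n|w_{n+1}-w_n|$ is bounded, because it is at most the expected total variation of $\chi(t/T)Y_t/T$. Hence
\[
\E\sum_nw_nD_{T_n}=\E\sum_nw_nD_{T_{n+1}}+O(1)=\alpha\,\E\sum_nw_nD_{T_n}+O(1),
\]
and the left side is $O(1)$. By \eqref{palm}, $\E_\Q[\chi(1-\tau)y_0]\to0$. Under any limit law of $(\tau,x,y_0)$, the variable $y_0$ thus has mean zero given $(\tau,x)$. Since $j_a$ is convex in $y$, \eqref{l4}, Fatou's lemma and Jensen's inequality give
\[
\liminf\E_\Q\Cc_T/T\ge\lim\E_\Q\,j_a(\tau,x,0).
\]
Finally $\E\Cc_T\ge\P(\sigma\le T)\,\E_\Q\Cc_T$, so $\liminf\bar\zeta^{(\eta)}(T)/\psi(T)\ge\mathcal J_a(\kappa)$ by \eqref{J}. We conclude by letting $\kappa\to0$.
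\end{proof}

\subsubsection*{Financial interpretation}

During a long spell, the agent can dispose of an unwanted lot in two ways. She can refuse it now, at the cost $g$. Or she can accept it and unwind it after the next price move, at a marginal cost read from the curve $W$. The second option is cheaper as long as the required speed is below $W(g)$. It is safe only as long as this speed is below $a$, since the spell may never end before $T$. This explains why the nearly optimal cone has a slope close to $\min(a,W(g))$.

\begin{Remark}
The proofs of Theorems \ref{thm:small} and \ref{thm:zero} remain valid when $\eta=\eta_T$ is bounded and $\eta_TT\to\infty$, because this suffices to force $Y_T=o(T)$. Conversely, the rule $\ell^\nu=\one_{G_\nu>0}$ has no cost. It gives $\E Y_T^2\le CT^2$ for $\gamma<1$, and $\E Y_T^2\le CT\psi(T)$ for $\gamma>1$ by Lemma \ref{lem:fluct}(iii). So the loss is of smaller order when $\eta_TT\to0$. In these two regimes the loss thus saturates at $\eta$ of order $1/T$, beyond which an approximation linear in $\eta$ cannot describe it.
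\end{Remark}

\begin{Remark}
The upper bounds do not use $b>0$. For a balanced flow ($b=0$, with $D=I$), they show that the loss is of smaller order than in each of the four theorems. The leading terms are therefore entirely due to the imbalance.
\end{Remark}

\section{Conclusion and further developments}\label{sec:conclusion}

Under (H1)--(H3), weak adverse selection determines the long horizon cost of risk aversion, and the size of the penalty disappears from the leading term. What matters is the speed at which the less active side of the book is filled, together with the margins at which the agent can steer. We have not treated $\gamma\ge2$, nor $\gamma=1$ with a general slowly varying factor. Two further extensions would change the limit problems. If $sh_+(s)$ and $sh_-(s)$ had different limits, the value of a fill would depend on the chance that the current spell ends before the horizon. If market orders were allowed, the boundary of the cone could be crossed at a finite price.

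\appendix

\section{The terminal effect of the trend indicator}\label{app:theta}

We prove the bounds on $R(T)=\sup_\ell|\E[Y_TI_T\theta(S_T)]|$ stated in Proposition \ref{prop:red}.

If $\gamma<1$, Blackwell's theorem gives $\P(S_T\le s)\le U([T-s,T])\to0$ for every $s$. Hence $\theta(S_T)\to0$ in $L^2$. Since $\E Y_T^2\le CT^2$ for $T\ge1$, we get $R(T)=o(T)$.

For $\gamma\ge1$, let $e(\tau,s)=\E[I_\tau\theta(S_\tau)\mid I_0=1,S_0=s]$. Integrating $Y$ by parts against the bounded martingale $I_te(T-t,S_t)$, we find
\[
R(T)\le C\,\E\int_0^T\big(|e(T-t,S_t)|+|e(T-t,0)|\big)dt .
\]
Let $\phi=(h_+-h_-)\bar F$. By (H1), $\int_0^\infty|\phi|<1$ and $x|\phi(x)|\le C\bar F(x)$. Conditioning on the first jump, for $s\le\tau$,
\[
\bar F(s)\,e(\tau-s,s)=\bar F(\tau)\theta(\tau)+\int_s^\tau\phi(x)\,e(\tau-x,0)dx .
\]
Taking $s=0$ gives $\int_0^T|e(\cdot,0)|\le Cm_T$, where $m_T=\int_0^T\bar F$. Integrating in $s$ gives
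\[
\int_0^\tau\bar F(s)|e(\tau-s,s)|ds\le\tau\bar F(\tau)|\theta(\tau)|+C\int_0^\tau\bar F(x)|e(\tau-x,0)|dx .
\]
The left side is the contribution to $\E\int_0^T|e(T-t,S_t)|dt$ of a spell begun at time $T-\tau$. We integrate against $U$, which has a bounded density apart from its atom at $0$:
\[
R(T)\le C\int_{[0,T]}(T-t)\bar F(T-t)|\theta(T-t)|\,U(dt)+C(m_T+m_T^2).
\]
If $s\bar F(s)$ has a positive finite limit, this is $O(U(T)+\log^2T)=O(T/\log T)$. If $\gamma>1$, it is $o(\psi(T))$, because $\theta\to0$ and $\int_0^Ts\bar F(s)ds\sim\psi(T)/(2-\gamma)$. \qed

\section{Fluctuations of additive functionals}

Let $f(i,s)$ be measurable with $|f|\le1$. For $t_0\ge0$ and $\tau,\Lambda\ge1$, set
\[
N^\Lambda=\sup_{t_0\le t\le t_0+\tau}\Big|\int_{t_0}^tf(I_{t'},S_{t'})\one_{S_{t'}\le\Lambda}\,dt'\Big|,
\]
and let $N^\infty$ be the same quantity without truncation.

\begin{Lemma}\label{lem:fluct}
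(i) If $t_0=0$ and $f$ is odd in $i$, then $\E(N^\Lambda)^2\le CU(\tau)\psi(\Lambda)$.

(ii) Let $\gamma>1$, and let $f$ have mean zero under the stationary law. The function $f$ may be chosen in an $\Fc_{t_0}$-measurable way. Then $\E(N^\Lambda)^2\le C\tau\psi(\Lambda)(1+\tau\bar F(\Lambda))$ for $\Lambda\le\tau$.

(iii) In the setting of (ii), $\E(N^\infty)^2\le C\tau\psi(\tau)$. As $\tau\to\infty$, the variables $N^\infty/\beta(\tau)$ are bounded in $L^1$ and uniformly integrable.

These bounds are uniform in $f$ and $t_0$. Statements (ii) and (iii) still hold if the increment of a fill martingale is added to the integral.
\end{Lemma}

\begin{proof}
Suppose first that $t_0=0$. Let $i_n=I_{T_n}$ and $\phi(i,x)=\int_0^{x\wedge\Lambda}f(i,s)ds$, and write $\E\phi(i,\Delta_0)=f_0+f_1i$. Then
\[
\sum_{j<n}\phi(i_j,\Delta_j)=nf_0+\sum_{j<n}\big[\phi(i_j,\Delta_j)-f_0-f_1i_j\big]+\frac{f_1}{1-\alpha}\Big[\sum_{j<n}(i_{j+1}-\alpha i_j)+i_0-i_n\Big].
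\]
Both sums on the right are martingales. The quantities $\E\phi(i,\Delta_0)^2$ and $f_1^2$ are at most $\E(\Delta_0\wedge\Lambda)^2\le C\psi(\Lambda)$. The number $n_\tau$ of spells begun in $[0,\tau]$ is a stopping time for these martingales, with $\E n_\tau=U(\tau)$ and $\E n_\tau^2\le C\tau^2$. An incomplete spell contributes at most $\max_{j<n_\tau}(\Delta_j\wedge\Lambda)$, whose second moment is at most $CU(\tau)\psi(\Lambda)$ by Wald's identity. By Doob's inequality,
\[
\E(N^\Lambda)^2\le CU(\tau)\psi(\Lambda)+Cf_0^2\tau^2 .
\]
In case (i), $f_0=0$. In case (ii), $|f_0|\le\int_\Lambda^\infty\bar F\le C\Lambda\bar F(\Lambda)$, which gives the stated bound.

For $\gamma>1$, the bounded renewal density gives, for all $t$ and all $x\ge1$,
\begin{equation}\label{age}
\P(S_t\ge x)\le\bar F(x)+C\int_x^\infty\bar F\le Cx\bar F(x).
\end{equation}
For a general $t_0$, let $\Delta'$ be the time from $t_0$ to the next jump. Then $\P(\Delta'>x)\le\P(S_{t_0+x}\ge x)$, so $\E(\Delta'\wedge\Lambda)^2\le C\Lambda\psi(\Lambda)$. This controls the spell in progress. After it, the previous estimate applies conditionally, which proves (ii).

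For (iii), write $N^\infty\le N^\Lambda+\int_{t_0}^{t_0+\tau}\one_{S_t>\Lambda}dt$. With $\Lambda=\tau$, the last term has second moment at most $C\tau^3\bar F(\tau)$ by \eqref{age}, which gives the first claim. Next take $\Lambda=x\beta(\tau)$ with $x\ge1$ fixed. Then $N^\Lambda/\beta(\tau)$ is bounded in $L^2$, and the last term has mean at most $Cx^{1-\gamma}\beta(\tau)$ for large $\tau$. Since $x$ is arbitrary, the second claim follows.

Finally, the supremum of the increment of a fill martingale has second moment at most $C\tau$, which is absorbed in all these bounds.
\end{proof}

\section{Solution of the generalized Abel equation}

\begin{Lemma}\label{lem:abel}
Let $\gamma,k\in(0,1)$, and let $q_k$ be given by \eqref{qk}. For all $y\in[-k,k]$,
\[
\int_{-k}^k|x-y|^{1-\gamma}\big(1+x\sgn(x-y)\big)^\gamma q_k(x)\,dx=\frac\pi{\sin\pi\gamma}.
\]
\end{Lemma}

\begin{proof}
By continuity we may assume that $|y|<k$. A direct computation gives $\operatorname{Im}(\Xi'\overline\Xi)=2\gamma\sin(\pi\gamma)(1-x^2)^{\gamma-1}$. Since $\Xi(-1)>0$, it follows that
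\[
\arg\Xi(x)=\pi\gamma\int_{-1}^xp_\gamma .
\]
On the upper half-plane, with principal branches, define
\[
\Psi(z)=(z-y)^{1-\gamma}(z-k)^{\gamma_k-1}(z+k)^{\gamma_k-1}\exp\Big(-\gamma\int_{-k}^k\log(z-t)\,p_\gamma(t)dt\Big).
\]
This function is holomorphic. It extends continuously to the real axis, except for integrable singularities at $\pm k$. By the symmetry of $p_\gamma$, we have $2\gamma_k=\gamma+\gamma\int_{-k}^kp_\gamma$, so the exponents in $\Psi$ add up to $-1$. Hence $z\Psi(z)\to1$ at infinity, and $\Psi$ is real on $\R\setminus[-k,k]$. Cauchy's theorem on large half-discs then gives
\[
\int_{-k}^k\operatorname{Im}\Psi(x)\,dx=-\pi .
\]
For $|x|<k$, the product of the last three factors of $\Psi$ has modulus $q_k(x)|\Xi(x)|$ and argument
\[
\pi(\gamma_k-1)-\pi\gamma\int_x^kp_\gamma=\arg\Xi(x)-\pi .
\]
It therefore equals $-q_k(x)\Xi(x)$. The first factor equals $|x-y|^{1-\gamma}$ for $x>y$, and $-e^{-\mathrm i\pi\gamma}|x-y|^{1-\gamma}$ for $x<y$. In both cases
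\[
\operatorname{Im}\Psi(x)=-\sin(\pi\gamma)\,|x-y|^{1-\gamma}\big(1+x\sgn(x-y)\big)^\gamma q_k(x),
\]
which proves the lemma.
\end{proof}

\end{document}
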